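# Scattering Stability to Lipschitz and Sobolev Deformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mallat's deformation bound for a scattering transform grows linearly with the depth $m$, and involves sup norms of the first two derivatives of the displacement field $\tau$. We prove a bound which grows like $\sqrt m$ and involves only local averages of $|\tau|$ and $|\nabla\tau|^q$. The deformation need not be Lipschitz or invertible. The signal and its deformed version must have square summable local $L^r$ norms, with $1/r+1/q<1/2$. Lipschitz deformations are thus covered for every $r>2$. The wavelet transform is assumed unitary, with wavelets whose Fourier transforms are real, smooth, and compactly supported away from the origin. The bound extends to infinite depth under an energy decay condition. It fails if $1/r+1/q>1/2$, and the factor $\sqrt m$ is optimal for wavelets with a one-sided spectrum.

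## 1 Introduction

Two images which differ by a small warp should be close in any metric used to classify them. A scattering transform $S_J$ builds such a metric by cascading wavelet convolutions and moduli, and averaging at a scale $2^J$. Let $D_\tau f(x)=f(x-\tau(x))$, and let $S_{J,m}$ be the restriction of $S_J$ to paths of length smaller than $m$. Mallat [7, Theorem 3] proved that if $|\nabla\tau|_\infty\le1-\epsilon$ then

$$
\|S_{J,m}D_\tau f-S_{J,m}f\|\le C\,m\,\|f\|\Big(2^{-J}|\tau|_\infty+|\nabla\tau|_\infty\big(\log\tfrac{|\tau|_\infty}{|\nabla\tau|_\infty}\vee1\big)+|H\tau|_\infty\Big),\tag{1}
$$

where $H\tau$ is the Hessian. At infinite depth, $m\|f\|$ is replaced by $\sum_n e_n(f)^{1/2}$, where $e_n(f)$ is the energy of the layer $n$.

This bound has three limitations. The Hessian term is infinite for a piecewise affine warp. Sup norms charge a distortion of a tiny region as if it affected the whole signal, and a single fold is excluded. Finally, the errors of successive layers are added without cancellation.

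Nicola and Trapasso [8] replaced the Hessian by a Hölder seminorm of $\nabla\tau$. They asked what happens for Lipschitz fields, where their bound loses a small power of the signal bandwidth. Getter and Trapasso [5] treat Lipschitz fields for wave packet filters, which are thinner than wavelets, at the cost of a Sobolev norm of $f$. Chung [3] obtains scale-uniform bounds for a shallow network of dyadic shifts and $C^2$ warps. Other estimates bound $\|D_\tau f-f\|$ directly, and therefore require a regular signal [9, 12]. All these results measure the deformation with sup norms.

The main theorem of this paper removes the three limitations, in exchange for some local integrability of $f$. Let $|g|_{q,J}$ be the largest $L^q$ average of $g$ over balls of radius $2^J$, and let $\|f\|_{r,J}$ be the $L^2$ norm of the $L^r$ averages of $f$ over these balls. If $1/r+1/q<1/2$ then

$$
\|S_{J,m}D_\tau f-S_{J,m}f\|\le C\max\big(\|f\|_{r,J},\|D_\tau f\|_{r,J}\big)\Big(2^{-J}|\tau|_{1,J}+\sqrt m\,|\nabla\tau|_{q,J}\Big).
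$$

No smoothness of $f$ is needed, and $x-\tau(x)$ may fold. For $q=\infty$, this gives $\sqrt m$ stability to Lipschitz deformations for every $r>2$. The same proof handles all $f\in L^2$ when $\tau$ satisfies a square Dini condition, and then improves (1) by taking the square root of both $m$ and the logarithm.

There are two restrictions. We use unitary, smooth, band-limited wavelets with real Fourier transforms, whereas [7] allows frames with a polynomial decay. The critical case $1/r+1/q=1/2$, which includes arbitrary $L^2$ signals with arbitrary Lipschitz fields, is not settled here.

As in [7], the proof compares wavelet transforms and deformations layer by layer. As in [5], the comparison uses commutators with a transport field. We smooth this field at a radius which grows along each path. The error created at each scale is then nearly orthogonal to the error already present. The remaining correlation is absorbed by a spatial weight, built from a square function of $\nabla\tau$, which decreases along the path. This device is similar to the ghost weights of Alinhac [2]. Folds are removed by a Lipschitz truncation [1].

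Section 2 defines scattering operators and local norms. Section 3 proves that scattering is contractive for a class of weighted norms, and that the weighted energy moves towards large scales. The main theorem is in Section 4.1, and finite energy signals are treated in Section 4.2. Section 5 studies optimality.

## 2 Scattering and Local Norms

Section 2.1 specifies the wavelets and recalls the contraction properties of scattering operators. Section 2.2 introduces the norms which measure signals and deformations.

### 2.1 Scattering Operator

Signals are real valued, and $\|\cdot\|$ is the $L^2(\mathbb R^d)$ norm. We write $T_yf(x)=f(x-y)$ and $\theta_j(x)=2^{-dj}\theta(2^{-j}x)$. Let $\{\psi_\gamma\}_{\gamma\in\Gamma}$ be a finite family of complex wavelets. Throughout the paper we make the following assumptions:

- each $\hat\psi_\gamma$ is real and belongs to $C_c^\infty(\mathbb R^d\setminus\{0\})$;
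- $\hat\phi\in C_c^\infty(\mathbb R^d)$ is real and even, with $\hat\phi(0)=1$;
- for all $\omega$,

$$
\hat\phi(\omega)^2+\frac12\sum_{j<0}\sum_{\gamma\in\Gamma}\Big(\hat\psi_\gamma(2^j\omega)^2+\hat\psi_\gamma(-2^j\omega)^2\Big)=1 .\tag{2}
$$

Smooth Littlewood–Paley partitions, with any number of directions, give examples. It follows from (2) that $\hat\phi=1$ near $0$. We fix an integer $j_0\ge1$ such that $\hat\phi(2^{-j_0}\omega)=1$ on a ball centered at $0$ which contains the supports of $\hat\phi$ and of all $\hat\psi_\gamma$.

Let $A_jf=f\star\phi_j$ and $W_{j,\gamma}f=f\star\psi_{j,\gamma}$. A path $p$ is a finite sequence of indices $\lambda=(j,\gamma)$ with $j<J$. Its length is $|p|$, and $p+\lambda$ is its continuation by $\lambda$. We set

$$
S(\emptyset)f=f,\qquad S(p+\lambda)f=|W_\lambda S(p)f|,\qquad S_{J,m}f=\{A_JS(p)f\}_{|p|<m},
$$

and $S_J=S_{J,\infty}$. Families of functions are measured in $\ell^2(L^2)$. The energy of the layer $n$ is $e_n(f)=\sum_{|p|=n}\|S(p)f\|^2$.

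By (2), the map $f\mapsto(S_{J,m}f,\{S(p)f\}_{|p|=m})$ is contractive and preserves the norm [7, Section 3.3]. In particular

$$
\|S_{J,m}f\|^2+e_m(f)=\|f\|^2,\qquad \sum_{|p|\ge m}\|A_JS(p)f\|^2\le e_m(f).\tag{3}
$$

### 2.2 Local Norms

Let $\langle g\rangle_q(x)$ be the $L^q$ norm of $g$ for the uniform probability measure on the ball $B(x,2^J)$. We define

$$
\|f\|_{r,J}=\|\langle f\rangle_r\|,\qquad |g|_{q,J}=\sup_x\,\langle g\rangle_q(x).
$$

These Wiener amalgam norms increase with the exponent. They satisfy $\|f\|_{2,J}=\|f\|$ and $|g|_{\infty,J}=|g|_\infty$. Amalgam norms of signals are also used in [9]. Hölder's inequality on each ball gives

$$
\|fg\|\le\|f\|_{r,J}\,|g|_{q,J}\quad\text{if}\quad 1/r+1/q\le1/2 .\tag{4}
$$

By a covering argument, a bi-Lipschitz change of variable modifies these norms by a bounded factor. Averages of $|g|$ over balls of radius at least $2^J$ are at most $C|g|_{1,J}$.

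Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^q$ for $q>1$ [10]. Splitting $g$ into its parts inside and outside $B(x,3\cdot2^J)$ shows that

$$
|\mathcal Mg|_{q,J}\le C\,|g|_{q,J}.\tag{5}
$$

All theorems are invariant under the replacement of $f(x)$ and $\tau(x)$ by $f(2^Jx)$ and $2^{-J}\tau(2^Jx)$. We therefore set $J=0$ in Section 3 and in all proofs.

## 3 Weighted Scattering Propagation

A wavelet of scale $2^j$ moves energy over a distance of order $2^j$. Section 3.1 turns this observation into a weighted contraction. Its constant is exactly $1$, so it can be iterated to any depth. Section 3.2 shows that the modulus pushes the weighted energy towards large scales.

### 3.1 Cone Weights and Contraction

Weights depend upon a position $x$ and a radius $t>0$. We write $\nabla$ for the gradient in $x$, and

$$
w'=-\partial_tw,\qquad \|u\|^2_{w(t)}=\int|u(x)|^2\,w(x,t)\,dx .
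$$

**Definition 1** *A function $F(x,t)\ge0$ is tempered of order $\nu$ if*

$$
F(y,t')\le\nu\,(1+|x-y|/t)^\nu\,F(x,t)\quad\text{whenever}\quad t/2\le t'\le2t .
$$

*A cone weight of order $\nu$ is a locally Lipschitz function $w>0$, bounded for each fixed $t$, such that $w'$ is continuous, $w$ and $w'$ are tempered of order $\nu$, and*

$$
|\nabla w|\le w'\le\nu\,w/t .
$$

Positive constants and the functions $(\rho+t)^{-1}$ and $(\rho+t+|x-y|)^{-d-1}$ are cone weights, with an order independent of $\rho\ge0$ and $y$. Positive superpositions which are bounded for each $t$ are cone weights of the same order. Products and real powers of positive tempered functions are tempered, so a positive power of a cone weight is a cone weight. We write $w(x,0)=\sup_tw(x,t)$.

Constants may depend upon the dimension, the wavelets, the exponents and the orders of the weights. Let $\varrho(x)=(1+|x|)^{-k}$, with $k$ as large as needed. If $F$ is tempered and $2^j\le t$, the Cauchy–Schwarz inequality gives

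$$
\|\varrho_j\star|u|\,\|_{F(t)}\le C\,\|u\|_{F(t)} .\tag{6}
$$

Given $t>0$ and a constant $L\ge1$, we set $t_j=t+L2^j$.

**Proposition 1** *If $L$ is large enough, depending on $\nu$, then for every cone weight $w$ of order $\nu$, every $t>0$ and every real $u\in L^2$,*

$$
\|A_0u\|^2_{w(t_0)}+\sum_{j<0,\gamma}\|W_{j,\gamma}u\|^2_{w(t_{j+1})}\le\|u\|^2_{w(t)} .\tag{7}
$$

The proof is in Appendix A. From now on, $L$ is large enough for all the weights involved, and constants may depend upon $L$.

Starting from $\varepsilon>0$, we attach a radius to each path:

$$
t(\emptyset)=\varepsilon,\qquad t(p+(j,\gamma))=t(p)+L2^{j+1}.
$$

Iterating (7) gives, for every $n$,

$$
\sum_{|p|=n}\|S(p)f\|^2_{w(t(p))}\le\int|f(x)|^2\,w(x,0)\,dx .\tag{8}
$$

### 3.2 Propagation towards Large Scales

Let $\Psi$ be a cone weight. The oscillations of $u$ below the scale $t$ are measured by

$$
\mathcal E_t(u)=t\int_{|y|\le t}\|u-T_yu\|^2_{\Psi(t)}\,\frac{dy}{|y|^{d+1}} .
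$$

The next proposition shows that each layer reduces them. It is a weighted form of the low-frequency drift studied in [4, 5, 7, 11].

**Proposition 2** *There exist $0<\vartheta<1$ and $C$ such that for all $t>0$ and all real $u\in L^2$,*

$$
\sum_{j<0,\gamma}\mathcal E_{t_{j+1}}(|W_{j,\gamma}u|)\le\vartheta\,\mathcal E_t(u)+C\,\|u\|^2_{\Psi(t)} .\tag{9}
$$

*Proof:* Let $\theta=\phi_{-j_0}$. There is a Schwartz function $\chi\ge|\theta|$ whose Fourier transform is supported in a ball centered at $0$ where all $\hat\psi_\gamma$ vanish. To obtain it, convolve $\sup_{|z|\le1}|\theta(\cdot-z)|$ with a large multiple of a nonzero, nonnegative Schwartz function having its spectrum in this ball.

Let $F=W_{j,\gamma}u$ and $R=t_{j+1}$. Norms of $F$ and of its translates are weighted by $\Psi(\cdot,R)$. Since $F=\theta_j\star F$, temperedness and (6) give

$$
\|F-T_yF\|\le C\min(1,2^{-j}|y|)\,\|F\|\quad\text{for }|y|\le R .
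$$

Hence

$$
I:=\int_{|y|\le R}\|F-T_yF\|^2\frac{dy}{|y|^{d+1}}\le C\,2^{-j}\|F\|^2 .\tag{10}
$$

The modulus reduces $|F-T_yF|^2$ by $2\Delta_y$, where

$$
\Delta_y=|F|\,|T_yF|-\operatorname{Re}(\bar F\,T_yF)\ge0 .
$$

Since $\chi_j\star|F|\ge|F|$ and $\chi_j\star F=0$, we have $\int\chi_j(y)\Delta_y\,dy\ge|F|^2$ pointwise. After integration against $\Psi(\cdot,R)$, the region $|y|>R$ contributes at most $C2^jR^{-1}\|F\|^2$, because $\chi$ decays rapidly. Moreover $|y|^{-d-1}\ge c\,2^{-j}\chi_j(y)$. Together with (10), this gives

$$
\mathcal E_R(|F|)\le RI-c\,R\,2^{-j}\|F\|^2+C\|F\|^2\le\vartheta RI+C\|F\|^2 .
$$

Now $(R-t)I\le C\|F\|^2$ by (10), and the region $t<|y|\le R$ contributes at most $C\|F\|^2$ to $tI$. So

$$
\mathcal E_R(|F|)\le\vartheta\,t\int_{|y|\le t}\|W_{j,\gamma}(u-T_yu)\|^2_{\Psi(t_{j+1})}\frac{dy}{|y|^{d+1}}+C\|W_{j,\gamma}u\|^2_{\Psi(t_{j+1})}.
$$

We sum over $(j,\gamma)$ and apply (7) to $u-T_yu$ and to $u$. $\square$

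Take $\Psi=1$, divide (9) by $t$ and let $t\to\infty$. This shows that each layer multiplies the total $\dot H^{1/2}$ energy by at most $\vartheta$. By (2), $\sum_\lambda\|W_\lambda u\|^2\le C\|u\|^2_{\dot H^{1/2}}$. We thus recover an exponential decay of the type proved in [4, 11]:

$$
e_n(f)\le C\,\vartheta^n\int|\omega|\,|\hat f(\omega)|^2\,d\omega\qquad(n\ge1).\tag{11}
$$

## 4 Deformation Stability

Section 4.1 proves the main theorem, in which local integrability of the signal replaces smoothness of the deformation. Section 4.2 applies the same argument to all finite energy signals.

### 4.1 Lipschitz and Sobolev Deformations

Since $x-\tau(x)$ need not preserve null sets, $f$ is a Borel function defined at every point.

**Theorem 1** *Let $q,r\in(2,\infty]$ satisfy $1/r+1/q<1/2$. There exists $C$ such that the following holds for all $J\in\mathbb Z$, all $\tau\in W^{1,q}_{\rm loc}(\mathbb R^d,\mathbb R^d)$ and all real $f$. If $M>0$ bounds $\|f\|_{r,J}$ and $\|D_\tau f\|_{r,J}$, then for all $m\ge1$*

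$$
\|S_{J,m}D_\tau f-S_{J,m}f\|\le C\,M\Big(2^{-J}|\tau|_{1,J}+\sqrt m\,|\nabla\tau|_{q,J}\Big).\tag{12}
$$

*More precisely, let $0<\eta<1$ satisfy $\frac1r+\frac1{(1-\eta)q}<\frac12$. Then for $1\le m\le\infty$, with $C$ also depending on $\eta$,*

$$
\|S_{J,m}D_\tau f-S_{J,m}f\|\le C\,M\Big(2^{-J}|\tau|_{1,J}+\sqrt{N_m}\,|\nabla\tau|_{q,J}\Big),\tag{13}
$$

*where $N_m=1+\sum_{0<n<m}(e_n(f)/M^2)^\eta$.*

*Proof:* An admissible $\eta$ always exists and $N_m\le m$, so it suffices to prove (13). By monotonicity we may suppose that $q$, $r$ and $m$ are finite. Fix any $\kappa>|\nabla\tau|_{q,0}$. We may suppose that $|\tau|_{1,0}$ is finite. We may also suppose that $\kappa$ is small, because the left side of (13) is at most $2M$.

*Reduction to smooth diffeomorphisms.* For $x,y$ outside a null set, a Sobolev function satisfies [6]

$$
|\tau(x)-\tau(y)|\le C|x-y|\big(\mathcal M\nabla\tau(x)+\mathcal M\nabla\tau(y)\big).
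$$

Let $\Omega=\{\mathcal M\nabla\tau>c\}$, with $c$ a small constant. Kirszbraun's extension theorem gives a $\frac12$-Lipschitz field $\tilde\tau$ equal to $\tau$ almost everywhere outside $\Omega$. By (5), $|1_\Omega|_{q,0}\le C\kappa$, and hence $|\nabla\tilde\tau|_{q,0}\le C\kappa$.

The set $\Omega$ fills at most half of each unit ball, so $|\tilde\tau|_\infty\le2|\tau|_{1,0}+1$. It follows that $|\tilde\tau|_{1,0}\le C(|\tau|_{1,0}+\kappa)$. Since $\|D_{\tilde\tau}f\|_{r,0}\le CM$, (4) gives

$$
\|D_\tau f-D_{\tilde\tau}f\|=\|(D_\tau f-D_{\tilde\tau}f)1_\Omega\|\le CM\kappa .
$$

As $S_{0,m}$ is contractive, we may replace $\tau$ by $\tilde\tau$.

Mollifying $\tilde\tau$ increases none of its norms, and the deformed signals converge in $L^2$. Moreover $C_c^\infty$ is dense for $\|\cdot\|_{r,0}$, and each $e_n$ is continuous on $L^2$. We may thus suppose that $f\in C_c^\infty$, and that $\tau$ is smooth and bounded, with bounded derivatives, $|\nabla\tau|_\infty\le1/2$ and $|\nabla\tau|_{q,0}\le C\kappa$.

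*Transport.* For $0\le s\le1$, let

$$
\varphi_s(x)=x-s\tau(x),\qquad F_s=f\circ\varphi_1\circ\varphi_s^{-1},\qquad v=\tau\circ\varphi_s^{-1}.
$$

Then $F_0=D_\tau f$, $F_1=f$ and $\partial_sF_s=v\cdot\nabla F_s$. The maps $\varphi_s$ are uniformly bi-Lipschitz, so

$$
\|F_s\|_{r,0}\le CM,\qquad|v|_{1,0}\le C|\tau|_{1,0},\qquad|\nabla v|_{q,0}\le C\kappa .
$$

For $s$ fixed, we smooth $v$ with the heat semigroup:

$$
v_t=e^{\min(t^2,t)\Delta}v,\qquad\bar t=\min(t,1).
$$

We say that two cone weights $(w,\Psi)$ *control* $v$ if $w\ge1$ and, for all $(x,t)$,

$$
|\nabla v_t|^2\,w\le\Psi,\qquad \bar t^{\,2}\,|\nabla^2v_t|^2\,w^2\le t\,w'\,\Psi .\tag{14}
$$

Given real functions $u\in H^1$ and $\dot u\in L^2$, the transport error at radius $t$ is

$$
X_tu=\dot u-v_t\cdot\nabla u .
$$

For a convolution operator $Z$ we set $X_tZu=Z\dot u-v_t\cdot\nabla Zu$. The following lemma, proved in Appendix A, is the key estimate. It shows that one layer increases the *squared* error by an additive term.

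**Lemma 1** *If $(w,\Psi)$ controls $v$ and $L$ is large enough, then*

$$
\|X_{t_0}A_0u\|^2_{w(t_0)}+\sum_{j<0,\gamma}\|X_{t_{j+1}}W_{j,\gamma}u\|^2_{w(t_{j+1})}\le\|X_tu\|^2_{w(t)}+C\Big(\|u\|^2_{\Psi(t)}+\mathcal E_t(u)\Big).\tag{15}
$$

The weights are supplied by a second lemma, proved in Appendix B.

**Lemma 2** *Let $2<q<\infty$, and let $v$ be smooth and bounded, with bounded derivatives and $|\nabla v|_{q,0}\le\kappa$. There is a cone weight $V\ge1$, whose order depends only on $d$, such that*

$$
|\nabla v_t|^2\le C\kappa^2V,\qquad\bar t^{\,2}|\nabla^2v_t|^2\le C\kappa^2\,tV',\qquad|V(\cdot,0)|_{q/2,0}\le C .\tag{16}
$$

Choose $\delta>0$ with $\frac1r+\frac{1+\delta}{(1-\eta)q}\le\frac12$. Since $(V^\delta)'=\delta V^{\delta-1}V'$, the weights

$$
w=V^\delta,\qquad\Psi=C\kappa^2V^{1+\delta}
$$

control $v$ if $C$ is large enough.

*Propagation in the network.* Let $u_p=S(p)F_s$ and $E_n=\sum_{|p|=n}\|u_p\|^2_{\Psi(t(p))}$. We apply Hölder's inequality, then (8) with the weight $\Psi^{1/(1-\eta)}$, and then (4) and (16):

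$$
E_n\le e_n(F_s)^\eta\Big(\int F_s^2\,\Psi(x,0)^{1/(1-\eta)}dx\Big)^{1-\eta}\le C\kappa^2M^{2-2\eta}\,e_n(F_s)^\eta .\tag{17}
$$

Define

$$
N_n^*=1+\sum_{0<k<n}\ \sup_s\,(e_k(F_s)/M^2)^\eta .
$$

Since $e_k(F_s)\le CM^2$ for all $k$, (17) gives $\sum_{k\le n}E_k\le C\kappa^2M^2N_n^*$.

By contraction, the outputs and each layer are Lipschitz functions of $s$ with values in $\ell^2(L^2)$. They are therefore differentiable for almost every $s$, and we take $\dot u_p=\partial_su_p$. Each $u_p$ belongs to $H^1$ for $s$ fixed, and is Lipschitz in $(s,x)$. A modulus does not increase directional derivatives, so for almost every $(s,x)$ and all $t$,

$$
|X_tu_{p+\lambda}|\le|X_tW_\lambda u_p| .
$$

Let $R_n=\sum_{|p|=n}\mathcal E_{t(p)}(u_p)$. Proposition 2 gives $R_{n+1}\le\vartheta R_n+CE_n$, so

$$
\sum_{k<n}R_k\le C\Big(R_0+\sum_{k<n}E_k\Big).
$$

We now sum (15) over all paths of length smaller than $n$. The errors at intermediate layers telescope, and $w\ge1$, so

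$$
\sum_{|p|<n}\|X_{t(p)+L}A_0u_p\|^2+\sum_{|p|=n}\|X_{t(p)}u_p\|^2\le C\kappa^2M^2N_n^*+\|X_\varepsilon F_s\|^2_{w(\varepsilon)}+CR_0 .\tag{18}
$$

The last two terms are $O(\varepsilon^2)$. Indeed $X_\varepsilon F_s=(v-v_\varepsilon)\cdot\nabla F_s$, the function $F_s$ is in $C_c^\infty$, and $w(\cdot,0)$ and $\Psi(\cdot,0)$ are locally integrable.

For the outputs, we write

$$
\partial_sA_0u_p=X_{t(p)+L}A_0u_p+v_{t(p)+L}\cdot\nabla A_0u_p .
$$

If $t\ge1$ then $|v_t|\le C|\tau|_{1,0}$. Since $\hat\phi$ has a compact support, (3) gives $\sum_p\|\nabla A_0u_p\|^2\le CM^2$. We insert (18), let $\varepsilon\to0$ and integrate in $s$:

$$
\|S_{0,n}D_\tau f-S_{0,n}f\|\le CM\Big(|\tau|_{1,0}+\kappa\sqrt{N_n^*}\Big).\tag{19}
$$

For the last layer, an integration by parts gives

$$
\partial_se_n(F_s)=\sum_{|p|=n}\int\Big(2u_p\,X_{t(p)}u_p-u_p^2\operatorname{div}v_{t(p)}\Big)dx .
$$

By (14) and (18), its absolute value is at most $Ce_n(F_s)^{1/2}\kappa M\sqrt{N_n^*}$. Hence, for all $s$,

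$$
e_n(F_s)^{1/2}\le e_n(f)^{1/2}+C_1\kappa M\sqrt{N_n^*}.\tag{20}
$$

*Replacing $N_n^*$ by $N_n$.* Let $m_0\in[1,\infty]$ be the first $n\ge1$ such that

$$
e_n(f)^{1/2}\le2C_1\kappa M\sqrt{N_n}.
$$

We claim that $N_n^*\le4N_n$ for $n\le m_0$. This is clear for $n=1$. If it holds for some $n<m_0$, then (20) gives $e_n(F_s)\le4e_n(f)$, so it holds for $n+1$.

If $m\le m_0$, then (19) proves (13). Otherwise we apply (19) with $n=m_0$. By (3) and (20), the remaining paths contribute at most

$$
e_{m_0}(F_0)^{1/2}+e_{m_0}(F_1)^{1/2}\le8C_1\kappa M\sqrt{N_{m_0}} .
$$

Since $N_{m_0}\le N_m$, this proves (13). $\square$

The theorem applies to bounded images of bounded support and bounded displacement fields, with any $q>2$. Consider a deformation with a bounded gradient, which may fold, and which is supported on a fraction $\beta$ of each averaging window. Its elastic cost in (12) is $O(\sqrt m\,\beta^{1/q})$.

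If $|\nabla\tau|_\infty\le1/2$, one can take $M=C\|f\|_{r,J}$. The following corollary then gives, at infinite depth, the dependence upon $\tau$ sought in [8, (1.6)], with a stronger norm on $f$. Let

$$
\|f\|_{\log,\alpha}^2=\int|\hat f(\omega)|^2\log^{2\alpha}(e+2^J|\omega|)\,d\omega .
$$

**Corollary 1** *Let $r>2$ and $\alpha>1/2$. If $|\nabla\tau|_\infty\le1/2$ then*

$$
\|S_JD_\tau f-S_Jf\|\le C\big(\|f\|_{r,J}+\|f\|_{\log,\alpha}\big)\big(2^{-J}|\tau|_\infty+|\nabla\tau|_\infty\big).
$$

*Proof:* Split $\hat f$ at $|\omega|=\vartheta^{-n/2}$. Apply (11) to the low frequencies and the contraction property to the rest. This gives $e_n(f)\le Cn^{-2\alpha}\|f\|^2_{\log,\alpha}$.

Now use (13) with $q=\infty$, $\frac1{2\alpha}<\eta<1$ and $M=C(\|f\|_{r,J}+\|f\|_{\log,\alpha})$. Then $N_\infty\le C$. $\square$

For comparison, the logarithmic condition of [4, 8] which makes the mixed norm $\sum_ne_n(f)^{1/2}$ finite is $\alpha>1$.

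### 4.2 Finite Energy Signals

When the weights do not depend upon $x$, no extra integrability of $f$ is needed. Let

$$
z_\tau(t)=\sup_{x,\ |h|\le t}|\tau(x+h)+\tau(x-h)-2\tau(x)|,\qquad K_J(\tau)^2=|\nabla\tau|_\infty^2+\int_0^{2^J}\frac{z_\tau(t)^2}{t^3}\,dt .
$$

**Theorem 2** *There exists $C$ such that if $|\nabla\tau|_\infty\le1/2$, then for all real $f\in L^2$, $J\in\mathbb Z$ and $1\le m\le\infty$,*

$$
\|S_{J,m}D_\tau f-S_{J,m}f\|\le C\,2^{-J}|\tau|_\infty\|f\|+C\,K_J(\tau)\Big(\sum_{n<m}e_n(f)\Big)^{1/2}.\tag{21}
$$

*Proof:* Fix $\kappa>K_0(\tau)$. Mollification does not increase $z_\tau$, so we may take $f$, $\tau$, $F_s$ and $v$ as in the proof of Theorem 1. A second difference of step $kh$ is a sum of $k^2$ second differences of step $h$, so $z_\tau(kt)\le k^2z_\tau(t)$ for integers $k$.

Let $x,x_\pm$ be the preimages of $y,y\pm h$ by $\varphi_s$, and let $\xi=v(y+h)+v(y-h)-2v(y)$. Then

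$$
\xi=\tau(x_+)+\tau(x_-)-2\tau(x),\qquad x_-=2x-x_++s\xi,\qquad|x_+-x|\le2|h| .
$$

So $|\xi|\le z_\tau(2|h|)+|\xi|/2$, and $z_v\le8z_\tau$.

The Hessian of a Gaussian is even and has a zero integral. It follows that $t|\nabla^2v_t|\le Cz_\tau(t)/t$ for $t\le1$. For $t\ge1$ we have $|\nabla^2v_t|^2\le C\kappa^2/t$. The cone weight

$$
w(t)=1+\frac1{1+t}+\kappa^{-2}\int_0^1\frac{z_\tau(\rho)^2}{\rho^2(\rho+t)}\,d\rho
$$

lies between $1$ and $3$. For $t\le1$, integrating over $[t/2,t]$ gives $tw'\ge c\kappa^{-2}z_\tau(t)^2/t^2$. For $t\ge1$, $tw'\ge1/(4t)$.

The weights $w$ and $\Psi=C\kappa^2$ therefore control $v$. So (17) holds with $\eta=1$ and $M=\|f\|$, and the rest of the proof of Theorem 1 gives (21). $\square$

Since $z_\tau(t)\le\min(t^2|H\tau|_\infty,\,2t|\nabla\tau|_\infty,\,4|\tau|_\infty)$, for every $J$ we have

$$
K_J(\tau)\le C\Big(|\nabla\tau|_\infty\big(\log\tfrac{|\tau|_\infty}{|\nabla\tau|_\infty}\vee1\big)^{1/2}+|H\tau|_\infty\Big).
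$$

Moreover $(\sum_{n<m}e_n)^{1/2}$ is at most $\sqrt m\,\|f\|$, and at most $\sum_ne_n^{1/2}$. For the wavelets of Section 2.1, Theorem 2 thus implies both inequalities of [7, Theorem 3]. The remaining range $1/2<|\nabla\tau|_\infty\le1-\epsilon$ follows from contraction.

## 5 Optimality

The factor $\sqrt m$ is already needed for bounded signals and smooth fields. The range of exponents can be enlarged at most by the critical case.

**Theorem 3** *Let $J=0$.*

*(i) Suppose that $\hat\psi_\gamma(\omega)\hat\psi_\gamma(-\omega)=0$ for all $\gamma$ and $\omega$. There exists $c>0$ such that, for each $m\ge3$, some bounded compactly supported $f$ and some $\tau\in C_c^\infty$ with $|\nabla\tau|_\infty\le1/2$ satisfy*

$$
\|S_{0,m}D_\tau f-S_{0,m}f\|\ge c\sqrt m\,\|f\|_{\infty,0}\big(|\tau|_\infty+|\nabla\tau|_\infty+|H\tau|_\infty\big)>0 .
$$

*(ii) If $q,r\ge2$ and $1/r+1/q>1/2$, then (12) is false, even if $\sqrt m$ is replaced by any power of $m$.*

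*Proof:* (i) Choose $\xi$ such that some $\hat\psi_\gamma^2$ has a nonzero radial derivative at $\xi$. For $\lambda=(j,\gamma)\in\mathbb Z\times\Gamma$ and $0\le\epsilon\le1/2$, let

$$
o_\lambda(\epsilon)=\tfrac12\Big(|\hat\psi_\gamma(2^j(1-\epsilon)\xi)|+|\hat\psi_\gamma(-2^j(1-\epsilon)\xi)|\Big).
$$

These functions vanish except for $\lambda$ in a finite set $\Lambda$, and (2) gives $\sum_\lambda o_\lambda^2=1/2$. The vectors $\mathbf o(\epsilon)=\sqrt{2/3}\,(1,\{o_\lambda(\epsilon)\}_{\lambda\in\Lambda})$ thus have norm $1$. By the choice of $\xi$, for small $\epsilon$,

$$
0\le\mathbf o(\epsilon)\cdot\mathbf o(0)\le1-c\epsilon^2 .
$$

Let $K=m-2$ and $\epsilon=\epsilon_0/\sqrt K$, with $\epsilon_0$ a small constant. Let $\tau(x)=\epsilon x\zeta(x)$, where $\zeta\in C_c^\infty$, $0\le\zeta\le1$, and $\zeta=1$ on $B(0,2)$. On signals supported in $B(0,1)$, $D_\tau$ is the dilation $x\mapsto(1-\epsilon)x$.

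The functions $b_i(y)=\frac{\sqrt2}3(1+\cos(y+2\pi i/3))$, for $i=0,1,2$, are nonnegative and satisfy $\sum_ib_i^2=1$. Fix a nonzero $g\ge0$ in $C_c^\infty(B(0,1))$. Choose distinct integers $k(\sigma)>K$ for $\sigma\in\{0,1,2\}^K$, and set

$$
f_n(x)=g(x)\sum_\sigma\cos(2^{k(\sigma)n}\xi\cdot x)\prod_{k=1}^Kb_{\sigma_k}(2^{kn}\xi\cdot x).
$$

Consider the following paths. They begin with $(j-k(\sigma)n,\gamma)$, for some $\sigma$ and $(j,\gamma)\in\Lambda$. Then, for $k=K,\dots,1$ in turn, they either skip $k$ or continue with an index $(j-kn,\gamma)$, where $(j,\gamma)\in\Lambda$. For $n$ large these paths are distinct, and their length is smaller than $m$.

The signal $D_\tau f_n$ is a finite sum of terms $he^{i\omega\cdot x}$, where $h$ is a multiple of $D_\tau g$. Moreover

$$
\|W_{j,\gamma}(he^{i\omega\cdot x})-\hat\psi_\gamma(2^j\omega)he^{i\omega\cdot x}\|\le C2^j\|\nabla h\| .
$$

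As $n\to\infty$, an index $(j-kn,\gamma)$ therefore selects the terms whose highest frequency is $\pm2^{kn}(1-\epsilon)\xi$. Only one sign survives, so the modulus replaces the corresponding cosine by $o_{j,\gamma}(\epsilon)$. Skipped factors are replaced by their mean $\sqrt2/3$.

By induction along the paths, the corresponding outputs converge to

$$
\{3^{-K/2}o_\lambda(\epsilon)\}_{\sigma,\lambda}\otimes\mathbf o(\epsilon)^{\otimes K}\otimes A_0D_\tau g .
$$

The same formula holds for $f_n$, with $\epsilon=0$. Projecting orthogonally to $\mathbf o(\epsilon)^{\otimes K}$ in the middle factor gives

$$
\liminf_{n\to\infty}\|S_{0,m}D_\tau f_n-S_{0,m}f_n\|^2\ge\tfrac12\|A_0g\|^2\big(1-(1-c\epsilon^2)^{2K}\big)\ge c'>0 ,
$$

where $c'$ does not depend upon $m$.

It remains to make the signal uniformly bounded. In the limit of $\int f_n^4$, the phases may be treated as independent and uniform, because nontrivial combinations of their frequencies tend to infinity. Khintchine's inequality and $\sum_ib_i^2=1$ give $\lim_n\int f_n^4\le\frac34\int g^4$.

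Let $f$ be the truncation of $f_n$ at a height $T$. For $n$ large, $\|f-f_n\|\le C/T$. By contraction, a large $T$ independent of $m$ keeps the scattering distance above a positive constant. Since $\|f\|_{\infty,0}\le CT$ and the norms of $\tau$ are $O(m^{-1/2})$, this proves (i).

(ii) We use a rescaling as in [8]. Take $g,\tau_0\in C_c^\infty$ with $|\nabla\tau_0|_\infty\le1/2$ and $\|D_{\tau_0}g\|\ne\|g\|$. Set

$$
f=2^{nd/2}g(2^nx),\qquad\tau=2^{-n}\tau_0(2^nx).
$$

If $m$ is a large enough fixed multiple of $n$, then (11) shows that $e_m(f)$ and $e_m(D_\tau f)$ tend to $0$. By (3), the left side of (12) stays bounded below.

On the other hand, we can take $M=O(2^{nd(1/2-1/r)})$, and $|\tau|_{1,0}+|\nabla\tau|_{q,0}=O(2^{-nd/q})$. Their product decays exponentially in $n$. $\square$

## A Proof of Proposition 1 and Lemma 1

We prove Lemma 1. When $v=0$, all terms containing $\nabla u$ are absent, and the same calculation proves Proposition 1 for the function $\dot u$. Constants do not depend upon $L$ until $L$ is fixed.

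The functions $a=(\Psi/w)^{1/2}$ and $b=(tw'\Psi)^{1/2}/w$ are tempered. We have $|\partial_tv_t|\le C\bar t\,|\nabla^2v_t|$ by the heat equation. Together with (14) and $w'\le\nu w/t$, this gives

$$
|\nabla v_t|\le a,\qquad\bar t\,|\nabla^2v_t|+|\partial_tv_t|\le Cb,\qquad t\,a\,w'\le Cbw,\qquad b^2w'\le C\Psi/t .\tag{22}
$$

*One scale at a fixed radius.* Let $2^j\le\bar t$ and $g=A_{j-j_0}u$. We first prove that

$$
\begin{aligned}
\|X_tA_{j+1}u\|^2_{w(t)}+\sum_\gamma\|X_tW_{j,\gamma}u\|^2_{w(t)}-\|X_tA_ju\|^2_{w(t)}\\
\le C2^j\|X_tg\|^2_{w'(t)}+C\,t\,2^j\|\nabla g\|^2_{\Psi(t)} .
\end{aligned}\tag{23}
$$

Let $\theta^i$ run through the real filters $\phi_1$, $\operatorname{Re}\psi_\gamma$ and $\operatorname{Im}\psi_\gamma$, with a sign $\epsilon_i=1$, and $\phi$, with a sign $\epsilon_i=-1$. Subtracting (2) at $\omega$ and $2\omega$ gives $\sum_i\epsilon_i|\hat\theta^i|^2=0$.

Each $\hat\theta^i$ is real or purely imaginary, so differentiating gives $\sum_i\epsilon_i\overline{\hat\theta^i}\,\nabla\hat\theta^i=0$. This is where the reality of $\hat\psi_\gamma$ is used. Hence the kernel

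$$
k(x,y,z)=\sum_i\epsilon_i\,\theta^i_j(x-y)\,\theta^i_j(x-z)
$$

satisfies

$$
\int k(x,y,z)\,dx=0,\qquad\int k(x,y,z)\,(z-x)\,dx=0 .\tag{24}
$$

Let $h=X_tg$. By the choice of $j_0$, $X_t(\theta^i_j\star u)=\theta_j^i\star h+c^i$, where

$$
c^i(x)=\int\theta^i_j(x-z)\,(v_t(z)-v_t(x))\cdot\nabla g(z)\,dz .
$$

The left side of (23) is $\sum_i\epsilon_i\int(\theta^i_j\star h+c^i)^2w\,dx$. We expand the square and bound the three terms.

The first term is $\iiint k(x,y,z)h(y)h(z)w(x)$. By (24), we may replace $w(x)$ by $w(x)-w(z)$, and

$$
|w(x)-w(z)|\le C2^j(1+2^{-j}|x-z|)^Cw'(x).
$$

By (6), this term is at most $C2^j\|h\|^2_{w'(t)}$.

The cross term is

$$
2\iiint k(x,y,z)\,h(y)\,w(x)\,(v_t(z)-v_t(x))\cdot\nabla g(z).
$$

By (24), we may subtract $w(z)\nabla v_t(z)(z-x)$ from $w(x)(v_t(z)-v_t(x))$. Taylor's formula, (22) and $2^j\le\bar t$ bound the difference by

$$
C(1+2^{-j}|x-z|)^C\big(2^jbw+2^{2j}aw'\big)(x)\le C(1+2^{-j}|x-z|)^C\,2^j(tw'\Psi)^{1/2}(x).
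$$

By Cauchy–Schwarz and (6), the cross term is at most $C2^jt^{1/2}\|h\|_{w'(t)}\|\nabla g\|_{\Psi(t)}$.

Finally, $|c^i|\le C2^ja\,(\varrho_j\star|\nabla g|)$ and $a^2w=\Psi$. The last term is thus at most $C2^{2j}\|\nabla g\|^2_{\Psi(t)}$. These three bounds prove (23).

*Increasing the radius.* For any fixed pair $(g,\dot g)$, (22) gives

$$
\begin{aligned}
\frac d{dt}\|X_tg\|^2_{w(t)}&=-\|X_tg\|^2_{w'(t)}-2\int X_tg\,(\partial_tv_t\cdot\nabla g)\,w\,dx\\
&\le-\tfrac12\|X_tg\|^2_{w'(t)}+Ct\|\nabla g\|^2_{\Psi(t)} .
\end{aligned}\tag{25}
$$

Define

$$
I_j=\|X_{t_j}A_ju\|^2_{w(t_j)},\qquad Y_j=\int_{t_j}^{t_{j+1}}\|X_\rho A_ju\|^2_{w'(\rho)}\,d\rho,\qquad Z_j=2^jt_j\|\nabla A_ju\|^2_{\Psi(t_j)} .
$$

Since $t_{j+1}\le2t_j$, integrating (25) gives

$$
\|X_{t_{j+1}}A_ju\|^2_{w(t_{j+1})}\le I_j-\tfrac12Y_j+CLZ_j .
$$

Let again $g=A_{j-j_0}u$, and let $\rho\in[t_{j-j_0},t_{j-j_0+1}]$. Then $\rho\le t_{j+1}\le C\rho$, so $|v_{t_{j+1}}-v_\rho|\le C\rho\,b(\cdot,\rho)$. With (22), it follows that

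$$
\|X_{t_{j+1}}g\|^2_{w'(t_{j+1})}\le C\|X_\rho g\|^2_{w'(\rho)}+C\rho\|\nabla g\|^2_{\Psi(\rho)} .
$$

We average over this interval, whose length is $L2^{j-j_0}$. Applying (23) at the radius $t_{j+1}$ then gives, for $j<0$,

$$
I_{j+1}+\sum_\gamma\|X_{t_{j+1}}W_{j,\gamma}u\|^2_{w(t_{j+1})}\le I_j-\tfrac12Y_j+\frac{C_0}L\,Y_{j-j_0}+CL\,(Z_j+Z_{j-j_0}).
$$

Fix $L\ge\max(2C_0,\sqrt{2\nu})$ and sum over $j<0$. The series $\sum_jY_j$ converges because $Y_j=O(2^j)$, and its total coefficient is not positive. Moreover $I_j\to\|X_tu\|^2_{w(t)}$ as $j\to-\infty$.

This proves Proposition 1. It also proves (15), once we show that

$$
\sum_{j<0}Z_j\le C\big(\|u\|^2_{\Psi(t)}+\mathcal E_t(u)\big).\tag{26}
$$

*Fine scales.* Suppose that $2^j\le t$. Then $t_j\le Ct$ and $\nabla A_ju=2^{-j}\int(\nabla\phi)_j(y)(T_yu-u)\,dy$, so

$$
Z_j\le C\,t\,2^{-j}\int\varrho_j(y)\,\|u-T_yu\|^2_{\Psi(t)}\,dy .
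$$

The sum $\sum_{2^j\le t}t2^{-j}\varrho_j(y)$ is at most $Ct|y|^{-d-1}$. For $|y|>t$, it is at most $Ct^{-d}\varrho(y/t)$. Since $\Psi$ is tempered, these scales satisfy (26).

*Large scales.* Suppose that $2^j>t$, and let $U_\rho=e^{\rho^2\Delta}u$. With $\Psi$ evaluated at the radius $t+L\rho$,

$$
\frac d{d\rho}\int U_\rho^2\Psi=-4\rho\int|\nabla U_\rho|^2\Psi-4\rho\int U_\rho\nabla U_\rho\cdot\nabla\Psi-L\int U_\rho^2\Psi' .
$$

We have $\rho|\nabla\Psi|^2\le\nu L^{-1}\Psi\Psi'$ and $L^2\ge2\nu$. The right side is therefore at most $-2\rho\int|\nabla U_\rho|^2\Psi$, and

$$
\int_0^\infty\|\nabla U_\rho\|^2_{\Psi(t+L\rho)}\,\rho\,d\rho\le\|u\|^2_{\Psi(t)} .
$$

For $\rho\in[2^{j-1},2^j]$ we have $\nabla A_ju=\theta_j\star\nabla U_\rho$, where $\hat\theta(\omega)=\hat\phi(\omega)e^{4^{-j}\rho^2|\omega|^2}$. These functions $\theta$ form a bounded set of the Schwartz class. Since $t_j\le C2^j$ and $\Psi$ decreases with the radius, (6) gives

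$$
Z_j\le C\int_{2^{j-1}}^{2^j}\|\nabla U_\rho\|^2_{\Psi(t+L\rho)}\,\rho\,d\rho .
$$

Summing over $j$ finishes the proof of (26). $\square$

## B Proof of Lemma 2

By homogeneity we take $\kappa=1$. Choose $k_0$, depending only on $d$, such that the average of $|\nabla v|$ over any dyadic cube of side at least $1$ is at most $2^{k_0}$. For $k\ge k_0$, let $\mathcal Q_k$ be the family of maximal dyadic cubes on which this average exceeds $2^k$. Their sides satisfy $l_Q<1$.

For each $y$, define a measure on $(0,1]$ by

$$
d\mu_y(\rho)=|\nabla^2v_\rho(y)|^2\rho\,d\rho+\sum_{k\ge k_0}4^k\sum_{Q\in\mathcal Q_k}1_Q(y)\,\delta_{l_Q},
$$

where $\delta_{l_Q}$ is a Dirac mass. We set

$$
V(x,t)=1+\frac1{1+t}+\iint\frac{\rho}{(\rho+t+|x-y|)^{d+1}}\,d\mu_y(\rho)\,dy .
$$

The total mass $\mu(y)$ of $\mu_y$ is bounded, because $v$ has bounded derivatives. So $V$ is bounded for each $t$, and it is a cone weight.

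*Pointwise bounds.* If $t\ge1$, then $v_t$ is a Gaussian average at the scale $\sqrt t\ge1$. Hence $|\nabla v_t|\le C$ and $|\nabla^2v_t|^2\le C/t\le CtV'$.

Let $t<1$. For $\rho\in[t/4,t/2]$ we have $\nabla^2v_t=e^{(t^2-\rho^2)\Delta}\nabla^2v_\rho$, and the heat kernel involved is at most $Ct^2(t+|x-y|)^{-d-2}$. Jensen's inequality and an average over $\rho$ give

$$
t^2|\nabla^2v_t(x)|^2\le Ct^3\int_{t/4}^{t/2}\!\!\int\frac{|\nabla^2v_\rho(y)|^2}{(t+|x-y|)^{d+2}}\,dy\,d\rho\le C\,tV'(x,t).
$$

Next, $|\nabla v_t(x)|$ is at most a constant times the supremum of the averages of $|\nabla v|$ over dyadic cubes $Q'$ with $l_{Q'}\ge t$ and $\operatorname{dist}(x,Q')\le l_{Q'}$. Suppose that such an average exceeds $2^k$, with $k\ge k_0$. Then $Q'$ is included in some $Q\in\mathcal Q_k$, and $Q$ contributes at least $c4^k$ to $V(x,t)$. Hence $|\nabla v_t|^2\le CV$.

*Integral bound.* We have $\mu\le G^2+C(\mathcal M\nabla v)^2$, where

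$$
G^2=\int_0^1|\rho\nabla e^{\rho^2\Delta}\nabla v|^2\,\frac{d\rho}\rho .
$$

The Littlewood–Paley square function $g\mapsto(\int_0^\infty|\rho\nabla e^{\rho^2\Delta}g|^2d\rho/\rho)^{1/2}$ is bounded on $L^q$ for $1<q<\infty$ [10]. We apply this to the restriction of $\nabla v$ to a ball $B(x_0,2)$. On $B(x_0,1)$, the rest of $\nabla v$ contributes $O(\rho)$ to $\rho\nabla e^{\rho^2\Delta}\nabla v$, by Gaussian decay. So $|G|_{q,0}\le C$, and (5) gives $|\mu|_{q/2,0}\le C$.

Let $h\ge0$ be supported in $B(x_0,1)$, with norm $1$ in the dual of $L^{q/2}$. For $\rho\le1$, the integral

$$
\int h(x)\,\rho\,(\rho+|x-y|)^{-d-1}dx
$$

is at most $C\mathcal Mh(y)$. If $|y-x_0|>2$, it is also at most $C|y-x_0|^{-d-1}$. Hence

$$
\int h(x)V(x,0)\,dx\le C+C\int_{B(x_0,2)}\mu\,\mathcal Mh\,dy+C\int_{|y-x_0|>2}\frac{\mu(y)\,dy}{|y-x_0|^{d+1}}\le C,
$$

by Hölder's inequality and the maximal theorem. By duality, $|V(\cdot,0)|_{q/2,0}\le C$. $\square$
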